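# The Cost of Approximating the Orthogonal Gradient Boosting Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal gradient boosting scores a candidate rule by its component orthogonal to the $t$ rules already selected. Evaluating this score along a threshold sweep costs only a factor $t$ more than evaluating the standard score. We show that finding a provably good rule is much more expensive. For $n$ points and a fixed number $d$ of features, the standard objectives have polylogarithmic approximations in near-linear time. We give a polylogarithmic approximation of the orthogonal objective in time $\tilde O(nt^{2d+1})$. We then show that approximating it within $n^{1/2-\delta}$ is W[1]-hard in $d$ under randomized reductions, although a rule covering a single input already achieves $2\sqrt n$. This holds for the squared loss, even when all earlier rules are stumps and one more rule would fit the data exactly. Finally, we characterize the optimal exponent without any hardness assumption. For $n$ polynomial in $t$ and in the limit of large $d$, the worst-case time is $t^{(2\gamma\pm o(1))d}$ for every ratio from polylogarithmic to $n^{1/2-\delta}$. Here $\gamma\in[0,1]$ is the limiting exponent of hyperclique detection.

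## 1 Introduction

An **additive rule ensemble** predicts with a weighted sum of Boolean queries, each a conjunction of threshold conditions on the input features. Boosting builds such a model one query at a time. If all weights are refitted after each round, only the part of a new query outside the span of the old ones matters. Yang, Le Bodic, Kamp and Boley (2024) therefore normalize by the length of that part. They show that the resulting objective can have an unbounded advantage over earlier ones. They also evaluate it on all $l$ prefixes of a sorted list in time $O(tl)$, and infer an overhead linear in the number of rules.

That bound concerns one sweep. Here we ask whether the overhead can stay polynomial when the base learner must come with a guarantee. Exact optimization does not distinguish the objectives, since it is already hard for simple box problems. Approximation does: for fixed $d$, the older objectives have near-linear-time polylogarithmic approximations. For the orthogonal objective we prove three results, all about a single round and the worst case.

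1. Every query is close to a query on a grid with $O(t\log n)$ thresholds per face. For fixed $d$ this gives a polylogarithmic approximation in time $\tilde O(nt^{2d+1})$.
2. No algorithm with running time $f(d)n^{O(1)}$ achieves ratio $n^{1/2-\delta}$, unless $k$-Clique has a randomized fixed-parameter algorithm. The exponent $1/2$ is optimal.
3. For $n$ polynomial in $t$ and large $d$, the problem has the same exponent as hyperclique detection on a search space of size $t^{2d}$. We give reductions in both directions.

We state the last result as an equivalence for a reason. Recent preprints report refutations of the weighted clique hypotheses (Alman and Vassilevska Williams, 2026), the hyperclique hypothesis (see arXiv:2612.27091), and the exponential time hypothesis (OpenAI, 2026; see Kundu et al., 2026). We use neither these hypotheses nor their refutations.

The closest lower bounds concern other objectives on boxes. Giannopoulos et al. (2012) prove W[1]-hardness of exact box discrepancy and inapproximability of the largest empty anchored box. We borrow their idea of choosing values from an antichain and blocking bad combinations with extra points. Backurs et al. (2016) reduce weighted clique to exact maximum-weight box. They also meet the obstacle that no point can test two opposite faces, which limits their exponent for maximum subarray to $3d/2$. Gorbachev and Künnemann (2023) reduce hyperclique to box problems through redundant encodings. These reductions do not give our gap, because we must also rule out the many boxes that have a moderately good standard score. Our new ingredient is a span of stumps that hides a large signal from every box that does not encode a solution.

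Sec. 2 fixes the setting, Sec. 3 presents the results, and Sec. 4 concludes. The longer proofs are in the appendix.

## 2 Rule Boosting

A **query** is an axis-parallel box in $\mathbb R^d$, possibly empty or unbounded. We identify it with its output vector $q\in\{0,1\}^n$ on the $n\ge2$ training inputs. It has $2d$ **faces**, an upper and a lower threshold for each feature. A **stump** uses one threshold, and the trivial query uses none.

**Objective functions.** A boosting round is given the inputs, a gradient $g\in\mathbb R^n$, and a matrix $Q$ whose $t\geq1$ columns are linearly independent queries. Let $V$ be the range of $Q$, let $P$ be the orthogonal projection onto $V$, and write $u_\perp=u-Pu$. The **orthogonal** and **standard** objectives are

$$
\mathrm{ogb}(q)=\frac{|g_\perp^Tq|}{\|q_\perp\|+\epsilon},
\qquad
\mathrm{gb}(q)=\frac{|g_\perp^Tq|}{\|q\|},
$$

with $0/0=0$. After unregularized weight correction, $g=g_\perp$. We fix $\epsilon\in(0,1]$, so that $\mathrm{ogb}(q)\ge\mathrm{gb}(q)/2$.

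For the squared loss with targets $y$, the corrected gradient is proportional to $y_\perp$. Adding $q$ then lowers the residual sum of squares $\|y_\perp\|^2$ by $(y_\perp^Tq)^2/\|q_\perp\|^2$.

**Single rule optimization.** A **$\rho$-approximation** returns a query whose objective is at least $1/\rho$ times the maximum. Randomized algorithms may fail with probability $1/3$. We count arithmetic operations. Outside the reduction of Theorem 4, hidden constants may depend on $d$ and $\epsilon$.

The following baselines are standard. The first is the dyadic decomposition used for multiscale scans (e.g., Arias-Castro et al., 2005).

**Proposition 1.**

(a) *The objective $\mathrm{gb}$ has an $O(\log^{d/2}n)$-approximation in time $O(n\log^{d+1}n)$, given $g_\perp$.*

(b) *The best query that selects all copies of a single input is a $2\sqrt n$-approximation for $\mathrm{ogb}$.*

*Proof.* (a) Replace feature values by ranks. Each query is a disjoint union of $J=O(\log^dn)$ products of dyadic intervals. By Cauchy–Schwarz, one of them has at least $J^{-1/2}$ times its $\mathrm{gb}$ value. Each point lies in $O(\log^dn)$ dyadic boxes, so all nonempty ones can be scored by sorting.

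(b) The vector $q_\perp$ is constant on each class $C$ of identical inputs. Cauchy–Schwarz gives $|g_\perp^Tq|=|g_\perp^Tq_\perp|\le\sqrt n\,\|q_\perp\|\max_C\mathrm{gb}(\mathbf 1_C)$. ∎

With ratio $J$, argument (a) also covers the gradient sum objective and the extreme boosting objective of Boley et al. (2021), whose denominators are monotone under inclusion.

**Hypercliques.** An instance of $\mathrm H(r,k)$ has $k$ variables with domain $[N]$ and a table of forbidden tuples for each set of $r$ variables. A solution is an assignment that avoids all forbidden tuples. The case $r=2$ is multicolored $k$-Clique, which is W[1]-hard.

Let $h(r,k)$ be the infimum of all $h\ge r$ such that $\mathrm H(r,k)$ can be decided in randomized time $O(N^h)$. The **limiting hyperclique exponent** is

$$
\gamma=\sup_{r\ge2}\ \liminf_{k\to\infty}\frac{h(r,k)}{k}\in[0,1].
$$

## 3 The Cost of Orthogonality

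### 3.1 A Small Grid of Candidates

A query can score much better under $\mathrm{ogb}$ than under $\mathrm{gb}$ only if it is close to $V$. Such queries have essentially few possible thresholds. The proof uses the determinant potential of online row sampling (Cohen et al., 2016).

**Proposition 2.** *From the inputs and $Q$, one can compute in time $O(nt^3)$ a list of $O(t\log n)$ thresholds for each face with the following property. Call a query a grid query if all its thresholds are listed. Then every query $q$ contains a grid query $p$ with $\|q-p\|^2\le8d\|q_\perp\|^2$. Consequently, for every gradient,*

$$
\max_q\mathrm{ogb}(q)\le4\sqrt d\max_{p\text{ grid}}\mathrm{ogb}(p)+4d\max_q\mathrm{gb}(q).\tag{1}
$$

*Proof.* Consider the upper face of feature $j$; lower faces are symmetric. For $S\subseteq[n]$, let $G(S)$ be the Gram matrix of $Q$ restricted to the rows in $S$. Start with $U_0=\emptyset$ and put

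$$B_l=\frac{G([n])}{4n}+G(U_l).$$

Let $z_{l+1}$ be the largest data value $z$ for which $G(\{i:x_{ij}\ge z\}\setminus U_l)\not\preceq B_l/4$, and set $U_{l+1}=\{i:x_{ij}\ge z_{l+1}\}$. If there is no such value, set $z_{l+1}=-\infty$ and stop. The thresholds are the $z_l$.

Each completed step multiplies $\det B_l$ by more than $5/4$, and $B_l\preceq(4n+1)B_0$. So there are $O(t\log n)$ steps. By maximality of $z_{l+1}$, the set $S_l=\{i:x_{ij}>z_{l+1}\}\setminus U_l$ satisfies $G(S_l)\preceq B_l/4$.

Given $q$, put $s=\|q_\perp\|$ and $v=Pq$. Take the largest $l$ such that $q$ vanishes on $U_l$. Tightening the face to $z_{l+1}$ removes only points of $S_l$. Since $\|v\|^2\le n$ and $\|v_{U_l}\|\le s$,

$$
\|v_{S_l}\|^2\le\tfrac14\left(\tfrac14+s^2\right),
\qquad\text{so}\qquad
\|q_{S_l}\|\le\|v_{S_l}\|+s\le\tfrac14+\tfrac32s.
$$

The left side of the last bound is $0$ or at least $1$, so it is at most $2s$. Tightening all $2d$ faces therefore gives $p$ with $\|q-p\|^2\le8ds^2$.

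It follows that $\|p_\perp\|\le(1+\sqrt{8d})s\le4\sqrt d\,s$. Also, $q-p$ is a sum of at most $2d$ disjoint queries, so

$$|g_\perp^T(q-p)|\le\sqrt{2d}\,\sqrt{8d}\,s\max\mathrm{gb}.$$

Write $q=p+(q-p)$ and divide by $s+\epsilon$ to obtain (1). ∎

Scoring all grid queries together with the query from Proposition 1(a) gives the next result.

**Corollary 3.** *For fixed $d$, the objective $\mathrm{ogb}$ has an $O(\log^{d/2}n)$-approximation in time $O(nt^{2d+1}\log^{2d}n)$.*

### 3.2 Hardness of Any Nontrivial Guarantee

The following reduction shows that the search over the grid can contain an arbitrary hyperclique instance.

**Theorem 4.** *Fix $\delta\in(0,1/2)$, an arity $r\ge2$, and an even $w>r$. There are constants $R,c$ and a randomized reduction, polynomial in $N$ and $k$, from $\mathrm H(r,k)$ with $k>w$ to a boosting round with squared loss and a threshold $\Delta$. The round has these properties:*

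- *The targets lie in $\{-1,0,1\}$, and $Q$ consists of the trivial query and stumps.*
- *It has $d=kw^2/2+R$ and $n\le t^c$, and is built in time $t^{O(1)}$ with exponent independent of $k$.*
- *For fixed $k$, $\ t\le N^{1/((w-1)(w-r+1))+o(1)}$.*

*With probability at least $0.9$, the following hold for all $\epsilon\in[0,1]$.*

(i) *If there is a solution, some query reduces the risk to zero and has objective at least $2n^{1/2-\delta}\Delta$.*

(ii) *If there is none, every query has objective at most $\Delta$ and removes at most a fraction $n^{-1+2\delta}$ of the risk.*

*Proof sketch.* Each point carries $R$ numerical tags, and $V$ is the space of additive functions of the tags. On a set of signal points, the target is the sum of the tags. That sum is always $\pm1$ and is nearly uncorrelated with every box.

Heavily repeated anchor points force any useful additive function to be close to a multiple of the sum of the tags. Further repeated points force that multiple to be close to zero, unless the new query encodes a solution. An error-correcting code lets almost all $2d$ faces carry independent information. The full proof is in Appendix A.1. ∎

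Taking $r=2$ and $w=4$ gives the separation from Proposition 1(a).

**Corollary 5.** *Fix $\delta\in(0,1/2)$. The objective $\mathrm{ogb}$ has no $n^{1/2-\delta}$-approximation in time $f(d)n^{O(1)}$, unless $k$-Clique has a randomized fixed-parameter algorithm. With $d$ part of the input, it has no polynomial-time $n^{1/2-\delta}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Remark.** For $\epsilon=0$ and a refitted offset, exact boosting actually reaches the span and residual used in Theorem 4. Let $q_1=\mathbf 1,q_2,\dots,q_t$ be the columns of $Q$, and use the targets $y+\sum_{j\ge2}\Gamma^{t+1-j}q_j$. Suppose the current span is that of $q_1,\dots,q_{j-1}$. As $\Gamma\to\infty$, the direction of the residual tends to that of $(q_j)_\perp$. There are finitely many query vectors, so for large $\Gamma$ every maximizer has its projection parallel to $(q_j)_\perp$. By induction, boosting reaches the span $V$ with residual $y_\perp$.

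### 3.3 The Optimal Exponent

The reduction loses only an arbitrarily small fraction of the exponent, and it can be reversed.

**Theorem 6.** *Fix $\epsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\eta>0$.*

(a) *For every $c$ and all sufficiently large $d$, instances with $n\le t^c$ have a randomized $O(\log^{d/2}n)$-approximation in time $O(t^{(2\gamma+\eta)d})$.*

(b) *If $\eta<2\gamma$, there is a $c$ such that, for all sufficiently large $d$, instances with $n\le t^c$ have no randomized $n^{1/2-\delta}$-approximation in time $O(t^{(2\gamma-\eta)d})$.*

*Proof sketch.* Part (b) follows from Theorem 4 with large $w$. For (a), we split the set of grid queries into a small number of cells. Within a cell, the coverage of each point depends on only a few faces. Both $g_\perp^Tq$ and $\|q_\perp\|^2$ are then sums of local terms. Guessing the rounded values of these terms leaves a hyperclique instance. The full proof is in Appendix A.2. ∎

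In particular, the factor $2$ in the exponent of Corollary 3 is asymptotically optimal on these instances if and only if $\gamma=1$.

## 4 Conclusion

Orthogonalization adds a factor $t$ to the cost of a sweep, but its effect on the cost of a guarantee is much larger. Under the assumption of Corollary 5, no polynomial overhead over the near-linear standard approximation gives a polynomial improvement on the single-input rule. Theorem 6 identifies the limiting exponent, whatever the value of $\gamma$ turns out to be.

These are asymptotic statements about one round, and the hard instances need many features. They do not conflict with the running times measured by Yang et al. The exponents for small $d$ remain open, as does the hardness of matching the risk of exact orthogonal boosting over many rounds.

## A Full Proofs and Additional Formal Statements

### A.1 Proof of Theorem 4

Throughout this subsection, hidden constants depend only on $\delta,r,w$.

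#### Construction

**Parameters.** Put $c_0=2rw^2$ and choose an integer $L$ with $2\delta L\ge c_0/2+7$. Put $m=9L$ and $R=m+L+1$. Define the alphabet

$$\mathcal A=\Big\{a\in\mathbb Z_{\ge0}^w:\sum_ja_j=T\Big\},\qquad|\mathcal A|=\Theta(T^{w-1}).$$

Here $T$ is the least power of two that exceeds $k$ and a sufficiently large constant, and satisfies $|\mathcal A|^{w-r+1}\ge2^wN$. Put $W=T^L$. For $a,b\in\mathcal A$, the coordinatewise inequality $b\le a$ implies $b=a$.

Greedily choose $N$ **codewords** in $\mathcal A^w$ such that any two differ in at least $r$ places. This is possible because each choice excludes at most $2^w|\mathcal A|^{r-1}$ words. Identify the domain $[N]$ with the codewords.

**Positions.** Take a simple $w$-regular graph on the $k$ variables, and give each edge $w$ features of its own. These $kw^2/2$ features form the **position** of a point.

A **port** is a variable together with an incident edge. The $w$ ports of a variable correspond to the $w$ places of its codeword. Give the two ports of each edge opposite signs. For a port $\pi$ and $a\in\mathbb Z^w$, let $\langle a\rangle_\pi$ be the position that equals $\pm a$ on the features of its edge, with the sign of $\pi$, and is zero elsewhere. Put $\omega=(T+1,\dots,T+1)$.

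**Tags.** Draw $\varphi(1),\dots,\varphi(T)$ independently and uniformly from $[W]$. Start with the following numbers:

- the values $\varphi(i)$;
- the numbers $zT^l$ with $0\le z<T$ and $0\le l\le L$;
- the powers of two up to $TW$.

Add all numbers obtained from these by erasing leading binary ones, and then add all negatives. This gives the set $\Lambda_0$ of **integer tags**, with $|\Lambda_0|=O(T\log T)$.

For each port $\pi$, introduce formal symbols $s_{\pi,1},\dots,s_{\pi,wT-1}$, and set $s_{\pi,0}=0$ and $s_{\pi,wT}=TW$. Let $\Lambda$ consist of $\Lambda_0$ and all $\pm s_{\pi,i}$. Sums of tags are taken in the free abelian group generated by $1$ and the formal symbols.

Order $\Lambda$ so that $\varphi(1),\dots,\varphi(T)$ come first, in that order. The reduction fails if these are not distinct. Each point has a **tag vector** in $\Lambda^R$, and its remaining $R$ features are the ranks of its tags. A query thus consists of a box of positions and intervals $I_1,\dots,I_R$ of the ordered set $\Lambda$.

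**Signal points.** Draw a set $A$ of $W^2$ independent points as follows. Choose $i_1,\dots,i_m\in[T]$ and $\sigma\in\{\pm1\}$ uniformly. Put $S=\sum_j\varphi(i_j)$, and write $S-\sigma=\sum_{l=0}^Lz_lT^l$ in base $T$. The point has position $\omega$, target $\sigma$, and tag vector

$$(\varphi(i_1),\dots,\varphi(i_m),-z_0,-z_1T,\dots,-z_LT^L).$$

Its tags sum to $\sigma$.

**Sites.** Each of the following **sites** is included $W^2$ times, with target $0$.

- *Anchors.* These have position $\omega$. There is one for each tag vector with sum zero and at most four nonzero entries. The anchor with all tags zero is called $o$.
- *The far site.* It has position $-\omega$ and all tags zero.
- *Keys $\kappa_1,\kappa_2$.* These have position $0$. Key $\kappa_j$ has tag $W$ in coordinate $j$ and zero elsewhere.
- *Rulers.* For each port $\pi$, take the $wT$ positions $\langle\alpha e_j\rangle_\pi$ with $\alpha\in[T]$ and $j\in[w]$, in any order. The $i$-th has tag vector $(s_{\pi,i},-s_{\pi,i-1},0,\dots,0)$.
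- *Code blockers.* These have all tags zero. For each variable and each word $(b_\pi)\in\mathcal A^w$ that is not a codeword, there is one at $\sum_\pi\langle b_\pi\rangle_\pi$, summed over the ports of the variable.
- *Constraint blockers.* These also have all tags zero. For each forbidden tuple on a set $E$ of $r$ variables, there is one at $\sum_\pi\langle b_\pi\rangle_\pi$. The sum runs over the ports of variables in $E$ whose edge leaves $E$, and $b_\pi$ is the corresponding codeword symbol of the tuple.

The ports appearing in any one blocker lie on distinct edges.

**The span.** Let $V$ be the space of additive functions of the tag vector $(a_1,\dots,a_R)$. We write its elements as

$$v=\beta_0+\sum_{j=1}^R\beta_j(a_j),\qquad\beta_j(0)=0.\tag{2}$$

Choose a basis $Q$ of $V$ consisting of the trivial query and stumps on the tag features. Scale the gradient so that $g=y_\perp$, and set $\Delta=T^6$.

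Every tag occurs in coordinate $1$ of some anchor. Hence $T\le|\Lambda|\le t\le R|\Lambda|=O(T\log T+kT)$.

There are $O(T^6)$ anchors, $O(T^2)$ rulers, and at most $k|\mathcal A|^w+(kN)^r=O(T^{rw^2+r})$ blockers. So $n\le T^{2L+c_0}$. The size and time claims follow with $c=2L+c_0$. The choice of $L$ also gives

$$n^{1/2-\delta}\le T^{L-7}.\tag{3}$$

#### The signal is hidden from boxes

**Lemma 7.** *With probability $1-o(1)$ as $T\to\infty$, the map $\varphi$ is injective and every query satisfies $|y^Tq|\le T^2\|q_A\|$.*

*Proof.* A collision has probability at most $T^2/W$. For an interval $I\subseteq[T]$, put

$$F_I(\theta)=\frac1T\sum_{i\in I}e^{2\pi\mathrm i\theta\varphi(i)}.$$

For $T/W\le|\theta|\le1/2$, summing a geometric series gives $|\mathbb EF_I(\theta)|\le1/(2T)$. By Hoeffding's inequality, a deviation of $T^{-1/3}/2$ has probability $\exp(-\Omega(T^{1/3}))$. The function $F_I$ is $2\pi W$-Lipschitz. Take a union bound over all intervals and a net of spacing $1/(TW)$. With probability $1-o(1)$, we get $|F_I(\theta)|\le T^{-1/3}$ for all $I$ and all such $\theta$. Fix an injective $\varphi$ with this property.

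A box that contains position $\omega$ selects a random signal point exactly when each $i_j$ lies in some interval $I'_j$ and $S-\sigma$ lies in some set $Z$. We may take $|Z|\le mW+2$. For $s\in\mathbb Z$, let

$$p(s)=\Pr[\,i_j\in I'_j\text{ for all }j,\ S=s\,].$$

Since $T^{-m/3}=W^{-3}$, Fourier inversion gives

$$
|p(s+2)-2p(s)+p(s-2)|\le\int_{-1/2}^{1/2}4\sin^2(2\pi\theta)\prod_j|F_{I'_j}(\theta)|\,d\theta\le H:=\frac{110\,T^3}{W^3}.
$$

We use a discrete form of Glaeser's inequality. If a nonnegative sequence $(u_i)_{i\in\mathbb Z}$ has second differences bounded by $H$, then $(u_0-u_1)^2\le2H(u_0+u_1)$. To see this, assume by symmetry that $D=u_0-u_1>0$, and take $i=\lceil D/H\rceil$. Then

$$0\le u_i\le u_0-iD+\tfrac12Hi(i-1)\le u_0-\frac{D^2}{2H}.$$

The probability $\mu$ of being selected and the signed mean $\nu=\mathbb E[\sigma q]$ are

$$\mu=\tfrac12\sum_{s\in Z}\big(p(s+1)+p(s-1)\big),\qquad\nu=\tfrac12\sum_{s\in Z}\big(p(s+1)-p(s-1)\big).$$

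Apply the inequality to each term of $\nu$, and then Cauchy–Schwarz. This gives

$$|\nu|\le\sqrt{H|Z|\mu}=O(T^{3/2}/W)\sqrt\mu.$$

There are $T^{O(1)}$ distinct boxes on $\Lambda_0^R$. By Bernstein's inequality, with probability $1-o(1)$ all of them satisfy

$$|y^Tq-W^2\nu|=O\big(\sqrt{W^2\mu\log T}+\log T\big),\qquad W^2\mu=O(\|q_A\|^2+\log T).$$

Hence $|y^Tq|=O(T^{3/2}\log T)\|q_A\|$ whenever $q_A\ne0$. If $q_A=0$, then $y^Tq=0$. ∎

From now on, assume the conclusion of Lemma 7. Suppose that $\beta_0$ and all $\beta_j(a)$ with $a\in\Lambda_0$ are at most $\xi$ in absolute value. On $A$, the function (2) is a combination of $O(T\log T)$ box indicators with these coefficients. Therefore

$$\|v_A\|=O(\xi W),\qquad|y^Tv|=O(\xi WT^3\log T).\tag{4}$$

#### The anchors control additive functions

**Lemma 8.** *Let $J\subseteq[R]$ have at least three elements, and let $j_1\in J$. Suppose that $|\sum_j\beta_j(a_j)|\le\zeta$ for all anchors whose tags vanish outside $J$. Then*

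$$|\beta_{j_1}(TW)-T\beta_{j_1}(W)|\le4T\zeta.$$

*If also $|\beta_{j_1}(W)|\le\zeta$, then $|\beta_j(a)|=O(\zeta T\log T)$ for all $j\in J$ and $a\in\Lambda_0$.*

*Proof.* Write $f=\beta_{j_1}$. Anchors with two nonzero tags give $|\beta_j(a)+\beta_{j'}(-a)|\le\zeta$ for distinct $j,j'\in J$. Passing through a third coordinate gives $|\beta_j(a)-f(a)|\le2\zeta$. Anchors with tags $a,a',-(a+a')$ then give

$$|f(a)+f(a')-f(a+a')|\le4\zeta\qquad\text{whenever }a,a',a+a'\in\Lambda.$$

Repeated doubling yields $|f(2^lW)-2^lf(W)|\le4(2^l-1)\zeta$ for $2^l\le T$. This proves the first claim.

Now let $|f(W)|\le\zeta$. Powers of two between $W$ and $TW$ have $|f|\le5T\zeta$. Smaller ones have $|f|\le4\zeta$, because $|f(a)|\le|f(2a)|/2+2\zeta$. Every positive integer tag is built by adding $O(\log T)$ powers of two, with all partial sums in $\Lambda_0$. This bounds $f$ on the positive tags. The first two inequalities of the proof extend the bound to negative tags and to all $j\in J$. ∎

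If $v\in V$ has absolute value at most $\tau$ on all sites, then $|\beta_0|=|v(o)|\le\tau$. Apply Lemma 8 with $J=[R]$, $\zeta=2\tau$ and the key $\kappa_1$, and then apply (4). We obtain

$$|y^Tv|=O(T^4\log^2T)\,W\max_{\text{sites}}|v|.\tag{5}$$

Every site is repeated $W^2$ times, so $W\max_{\text{sites}}|v|\le\|v\|$. Taking $v=Py$ in (5) gives $\|Py\|\le T^5\le W/2$. Since $\|y\|=W$,

$$\|y_\perp\|\ge W/2.\tag{6}$$

#### Proof of (i)

A solution assigns a symbol $a_\pi\in\mathcal A$ to each port. Let $q^*$ have no conditions on tags, and let its position box be the bounding box of all $\langle a_\pi\rangle_\pi$ and the origin. It covers both keys and exactly $T$ rulers of each port. It covers no anchor or signal point, and it misses the far site.

A blocker is covered only if $b_\pi\le a_\pi$, and hence $b_\pi=a_\pi$, at all its ports. This is impossible for a code blocker. For a constraint blocker, each variable in $E$ has at least $w-r+1$ edges leaving $E$. Agreement on that many places forces equality of codewords, so the solution would contain the forbidden tuple. Thus no blocker is covered.

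Define a homomorphism $\psi$ from the tag group to $\mathbb R$. Set $\psi(1)=1/W$, and let $\psi(s_{\pi,i})$ be the number of covered rulers among the first $i$ of port $\pi$. This is consistent at $i=wT$, because $\psi(TW)=T$.

The function $v=\sum_j\psi(a_j)$ belongs to $V$. It equals $q^*$ on every site and $\sigma/W$ on the signal points. Therefore $y=W(v-q^*)$, and adding $q^*$ gives zero risk.

Moreover, $q^*_\perp=-y_\perp/W$ has norm at least $1/2$ by (6). Using (3),

$$\mathrm{ogb}(q^*)=\|y_\perp\|\frac{\|q_\perp^*\|}{\|q^*_\perp\|+\epsilon}\ge\frac W6\ge2n^{1/2-\delta}\Delta.$$

#### Proof of (ii)

Assume there is no solution. We show that every query satisfies

$$|y^Tq_\perp|\le T^6\|q_\perp\|.\tag{7}$$

This bounds the objective by $\Delta$. By (6) and (3), it also bounds the fraction of risk removed by $4T^{12-2L}\le n^{-1+2\delta}$.

Write $v=Pq$ in the form (2), and put $\tau=\|q_\perp\|/W$. Then $|q-v|\le\tau$ on every site.

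**Case 1: $\tau\ge1/(14wT)$.** On all sites, $|v|\le1+\tau=O(T\tau)$. By (5), $|y^Tv|=O(T^5\log^2T)W\tau$. By Lemma 7, $|y^Tq|\le T^2W=O(T^3)W\tau$. Together these give (7).

In the remaining cases, $\tau<1/(14wT)$. All sites with zero tags have the same value $v=\beta_0$. So $q$ covers either all of them or none.

**Case 2: $q(o)=1$.** The far site is covered too, so the position box contains $\pm\omega$ and hence every position. Also $0\in I_j$ for all $j$.

Suppose $a\notin I_j$ and $a'\notin I_{j'}$ for some $j\ne j'$. Let $x$ be the tag vector with $a$ in coordinate $j$ and $-a$ in a third coordinate. Let $x'$ have $a'$ in coordinate $j'$ and $-a'$ in a fourth. Then $x$, $x'$ and $x+x'$ are anchors, and

$$v(o)-v(x)-v(x')+v(x+x')=0.$$

The same expression for $q$ equals $1$, which contradicts $4\tau<1$. So $q$ depends on at most one tag. Then $q\in V$, and (7) holds.

In the last two cases $q(o)=0$. Then $|\beta_0|\le\tau$, no blocker is covered, and with $\zeta=2\tau$,

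$$\Big|q-\sum_j\beta_j(a_j)\Big|\le\zeta\quad\text{on every site}.\tag{8}$$

**Case 3: $q(o)=0$, and either $0\notin I_j$ for some $j$ or $q(\kappa_1)=0$.** We first find coordinates $j_0$ and $j_1\in\{1,2\}\setminus\{j_0\}$ such that $q$ vanishes on $\kappa_{j_1}$ and on all anchors with $a_{j_0}=0$. If some $I_j$ excludes $0$, take $j_0=j$. Otherwise $q(o)=0$ means that the position box excludes $\omega$, and we take $j_0=2$ and $j_1=1$.

Lemma 8 with $J=[R]\setminus\{j_0\}$ gives $|\beta_j(a)|=O(\tau T\log T)$ for all $j\ne j_0$ and $a\in\Lambda_0$.

Let $\chi(a)\in\{0,1\}$ be the value of $q$ on the anchor with $a$ in coordinate $j_0$ and $-a$ in coordinate $j_1$. By (8), $|\beta_{j_0}(a)-\chi(a)|=O(\tau T\log T)$. So on $A$ we have $v=\chi(a_{j_0})+e$, where $e$ satisfies (4) with $\xi=O(\tau T\log T)$.

On $A$, put $q'=q-\chi(a_{j_0})$, so that $q_\perp=q'-e$ there. Then

$$\|q'\|\le\|q_\perp\|+\|e_A\|=O(T\log T)W\tau.$$

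Within each slab $\{a_{j_0}=a\}$, the vector $q'$ is either a box indicator or minus the indicator of the complement of a box. Hence $q'$ is a signed sum of at most $2R|\Lambda_0|$ disjoint boxes. Lemma 7 and Cauchy–Schwarz give $|y^Tq'|\le T^2\sqrt{2R|\Lambda_0|}\,\|q'\|$. Together with (4),

$$|y^Tq_\perp|\le|y^Tq'|+|y^Te|=O(T^4\log^2T)W\tau,$$

which gives (7).

**Case 4: $q(o)=0$, every $I_j$ contains $0$, and $q(\kappa_1)=1$.** We show that this case cannot occur. The position box contains the origin and excludes $\omega$, so $q$ vanishes on all anchors. By (8), $|\beta_1(W)-1|\le\zeta$. Lemma 8 then gives $|\beta_1(TW)-T|\le5T\zeta$.

Sum (8) over the rulers of a port $\pi$. The additive parts sum to

$$\beta_1(TW)+\sum_{i=1}^{wT-1}\big(\beta_1(s_{\pi,i})+\beta_2(-s_{\pi,i})\big).$$

Each bracket comes from an anchor, so it has absolute value at most $\zeta$. The number of covered rulers therefore differs from $T$ by at most $7wT\zeta<1$, and so it equals $T$.

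Thus the position box extends along the $w$ half-axes of $\pi$ by integer lengths that sum to at least $T$. It therefore contains $\langle a_\pi\rangle_\pi$ for some $a_\pi\in\mathcal A$. Being a box that contains the origin, it also contains every sum of these positions over ports on distinct edges.

Any blocker at such a sum would be covered, since all $I_j$ contain $0$. No code blocker is covered, so the symbols of each variable form a codeword. No constraint blocker is covered, so these codewords form a solution. This is a contradiction. ∎

### A.2 Proof of Theorem 6

#### Part (b)

Choose $r$ with $\liminf_kh(r,k)/k>\gamma-\eta/4$. Choose an even $w>r$ so large that

$$\Big(\gamma-\frac\eta2\Big)\frac{w^2}{(w-1)(w-r+1)}<\gamma-\frac\eta3.$$

Take $R$ and $c$ from Theorem 4. For large $d$, put $k=\lfloor2(d-R)/w^2\rfloor$, and pad the construction to $d$ features with constant ones.

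An $n^{1/2-\delta}$-approximation decides $\mathrm H(r,k)$: its query has objective at least $2\Delta$ in case (i), and at most $\Delta$ in case (ii). Repetition controls the error probability. If it runs in time $O(t^{(2\gamma-\eta)d})$, then

$$h(r,k)\le\frac{(2\gamma-\eta)d+O(1)}{(w-1)(w-r+1)},$$

where the $O(1)$ is independent of $d$. Since $d\le(k+1)w^2/2+R$, this gives $h(r,k)/k<\gamma-\eta/4$ once $d$ is large. That contradicts the choice of $r$.

#### Part (a)

Choose an integer $r\ge24c/\eta$, and then $k>2r$ with $h(2r,k)/k\le\gamma+\eta/4$. By (1) and Proposition 1(a), it suffices to find a query whose objective is at least half that of the best grid query. We may assume $n$ is large, since small instances can be solved by enumeration.

For each face $f$, number its thresholds $1,\dots,D$ from tightest to loosest, with $D=O(t\log n)$. A grid query is a vector $(a_f)\in[D]^{2d}$. It covers point $i$ exactly when $a_f\ge b_{if}$ for all $f$, for suitable integers $b_{if}$.

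**Step 1: few faces per point.** We use weighted median cuts in the style of Chan (2013). A **cell** is a product of intervals in $[D]^{2d}$. Face $f$ is **undecided** for point $i$ if the condition $a_f\ge b_{if}$ is not constant on the cell. Let $u_i$ count the undecided faces of point $i$. Give point $i$ weight $2^{u_i}$ if $u_i\ge r$, and weight $0$ otherwise. Let $\Phi$ be the total weight, which is initially at most $n4^d$.

If $\Phi>0$, some face $f$ is undecided for points of total weight at least $r\Phi/(2d)$. Let $b$ be a weighted median of their values $b_{if}$, and split the cell into $a_f<b$ and $a_f\ge b$. In each part, face $f$ becomes decided for at least half of that weight. The weights of those points at least halve. So the new total is at most $(1-r/(8d))\Phi$.

The recursion has depth at most $1+(8d/r)\ln(n4^d)$. It produces $O(n^{6d/r})$ cells, in each of which every point has fewer than $r$ undecided faces.

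**Step 2: local terms.** Scale $g$ so that the largest absolute sum of $g_\perp$ over a class of identical inputs is $1$. If all these sums vanish, so does the objective. After scaling, some single-input query has objective at least $1/(\sqrt n+1)$.

Fix a cell, and divide the faces into $k$ groups of at most $\lceil2d/k\rceil$. Treat each group as one variable with domain size $N=D^{\lceil2d/k\rceil}$, repeating values if necessary. Each entry $q_i$ depends on fewer than $r$ variables. Expanding the linear and the quadratic form gives

$$g_\perp^Tq=\sum_EF_E,\qquad\|q_\perp\|^2=\sum_{i,i'}(I-P)_{ii'}q_iq_{i'}=\sum_EH_E.$$

Here $E$ ranges over the $K=\binom k{2r}$ sets of $2r$ variables, and $F_E,H_E$ depend only on the variables in $E$. Assigning identical inputs to the same $E$ ensures $|F_E|\le n$. Also $|H_E|\le n^2$.

**Step 3: guessing their values.** Replacing weights by guessed values is a standard device (see, e.g., Abboud et al., 2018). Round each $F_E$ and $H_E$ down to a multiple of $n^{-4}$. There are $O(n^{11K})$ possible lists of rounded values. Requiring a given list is an instance of $\mathrm H(2r,k)$.

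For each list, find a solution if one exists. Halving the domains reduces this to $O(k\log N)$ decisions, and repetition makes the total error probability small. Score all queries found, together with all single-input queries, and keep the best.

Two queries with the same list have numerators that differ by at most $Kn^{-4}$. Their denominators differ by at most $\sqrt K\,n^{-2}$. The numerators are at most $n$ and the denominators are at least $\epsilon$, so their objectives differ by $O(1/n)$. The query we keep has objective at least $1/(\sqrt n+1)$. For large $n$, it therefore attains at least half of the grid optimum.

**Running time.** The total time is $n^{6d/r+O(K)}N^{h(2r,k)+o(1)}$. Since $n\le t^c$, its exponent with respect to $t$ is at most

$$\frac{6cd}r+\Big(\frac{2d}k+1\Big)h(2r,k)+O(cK)\le\Big(2\gamma+\frac{3\eta}4\Big)d+O(1).$$

The last term is independent of $d$. For sufficiently large $d$, the exponent is below $(2\gamma+\eta)d$. ∎
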